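\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,booktabs,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Random Rank Beyond the Line: Strategyproof and Proportionally Fair Facility Location in Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the line, Random Rank is the only facility location mechanism that is universally truthful, universally anonymous and Strong Proportional in expectation. We ask which norms on $\R^d$ allow these three axioms to hold together. Among the $\ell_p$ norms, for every $d\ge2$ and every number $n\ge2$ of agents, the answer is exactly $p=1$ and $p=\infty$. The $\ell_\infty$ case uses a new mechanism, \emph{Random Quantile}, which minimizes total distance plus a random linear term. In none of its realizations can a coalition misreport so that all of its members strictly gain. The same argument gives a deterministic strategyproof mechanism that exactly minimizes total $\ell_\infty$ distance in every dimension. We also characterize the norms that allow the three axioms in the plane for every $n\ge2$, and in every dimension for $n=2$. No strictly convex or smooth norm qualifies when $d\ge2$. Finally, ex-post efficiency, which the axioms imply on the line, is incompatible with them under every norm once $d\ge2$ and $n\ge3$.
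\end{abstract}

\section{Introduction}
A facility location mechanism collects the locations of $n$ agents and chooses a site for one public facility. Each agent pays its distance to that site. Locations may be physical, or they may be opinions, such as the amounts to spend on several projects. In either reading there is often more than one coordinate, and a norm describes how agents trade one coordinate against another.

Aziz, Lam, Suzuki and Walsh \cite{ALSW} study three requirements on the line. Universal truthfulness and universal anonymity ask that a mechanism remain strategyproof and anonymous after its coins are revealed. Strong Proportionality in expectation applies when the agents form two groups: a group holding a share $\theta$ of the population should be, in expectation, within a fraction $1-\theta$ of the distance between the groups. They prove that exactly one mechanism meets all three requirements. This is Random Rank, which outputs the $k$th largest report for a uniformly random $k$.

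Without universal anonymity, the other two requirements are met in every normed space by choosing a random dictator. Random Rank produces the same lottery as a random dictator, but uses the order of the line in place of the agents' names. A general normed space has no such order. This raises our question: \emph{which norms leave room for a mechanism with the three properties of Random Rank?}

\paragraph{Contributions}
We first show that applying one random rank to all coordinates works for a class of norms that we call \emph{split}, which contains $\ell_1$. The $\ell_\infty$ norm is not split in any basis when $d\ge3$. For this norm we introduce Random Quantile, which satisfies the three axioms and randomizes over group strategyproof rules (Theorem~\ref{thm:rq}). As a by-product, the optimal total $\ell_\infty$ cost is attained by a deterministic strategyproof mechanism. To our knowledge, the best previous deterministic guarantee independent of $d$ and $n$ was the factor $3$ of the coordinate-wise median \cite{GJ}.

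We then prove matching impossibility results for $d\ge2$ (Theorem~\ref{thm:main}). No other $\ell_p$ norm works, no strictly convex or smooth norm works, and in the plane only split norms work. For two agents we characterize the norms that work in every dimension (Theorem~\ref{thm:two}). Lastly, for $n\ge3$ we show that adding ex-post efficiency leaves only the line (Theorem~\ref{thm:eff}). Table~\ref{tab} summarizes the results. We do not classify all norms when both $d\ge3$ and $n\ge3$. Deferred proofs appear in the appendix.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Space}&\textbf{Three axioms}&\textbf{Mechanism}&\textbf{With efficiency}\\
&$(n\ge2)$&&$(n\ge3)$\\
\midrule
The line \cite{ALSW}&Yes&Random Rank&Yes\\
$\ell_1$ and other split norms&Yes&Coordinate-wise Random Rank&No\\
$\ell_\infty$&Yes&Random Quantile&No\\
Strictly convex or smooth&No&&No\\
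Planar and not split&No&&No\\
\bottomrule
\end{tabular}
\caption{Existence of mechanisms. Every row but the first assumes $d\ge2$.}\label{tab}
\end{table}

\section{Related Work}
\paragraph{Facility location in several dimensions.}
Moulin's characterization on the line \cite{Mou} has analogues in the Euclidean plane \cite{KR,PSS}, and Jia \cite{Jia} gives recent rigidity results in higher Euclidean dimensions. Van der Stel \cite{vdS} studies strictly convex planes. Tang, Yu and Zhao \cite{TYZ} show that deterministic, unanimous, group strategyproof mechanisms are dictatorial in strictly convex spaces of dimension at least two, a class that excludes $\ell_1$ and $\ell_\infty$. Gershkov, Moldovanu and Shi \cite{GMS} prove that coordinate-wise medians are strategyproof exactly for orthant-monotonic norms, and relate this to Birkhoff--James orthogonality. Our split norms satisfy their condition and one more. Our impossibility proofs do not assume that a mechanism is coordinate-wise or continuous.

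\paragraph{Minimizing total distance.}
Gravin and Jia \cite{GJ} show that the coordinate-wise median is a $3$-approximation under every $\ell_p$ norm, and that for $\ell_\infty$ this is tight as $d$ grows. Hastings \cite{Has} extends the upper bound to other objectives, and Barak \cite{Bar} improves on the median in the Euclidean plane by random rotation. For $\ell_1$ costs on the simplex, exact minimization with suitable tie-breaking is strategyproof \cite{GKSA,FPPV}. Corollary~\ref{cor:opt} is a counterpart for $\ell_\infty$. Adding a linear term to total distance is Chaudhuri's definition of a geometric quantile \cite{Cha}. Our Lemma~\ref{lem:ex} is in the spirit of the directed midpoint inequalities of Tamura and Tsurumi \cite{TT}.

\paragraph{Proportional fairness.}
Proportionality originates in budget aggregation \cite{FPPV} and was developed for deterministic facility location on the line in \cite{ALLW}. Brandt et al.\ \cite{BGSS} show that deterministic budget aggregation with at least three agents and three projects cannot be efficient, strategyproof and proportional under $\ell_1$ or $\ell_\infty$ costs. Theorem~\ref{thm:eff} has a similar form, but concerns lotteries, an unbounded domain and arbitrary norms. The closest work to ours is \cite{ALSW}, which lists higher dimensions as a future direction. We adapt its argument that phantoms must lie at the ends of the domain in Lemma~\ref{lem:quota}.

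\section{Preliminaries}
There are $n\ge2$ agents, and locations lie in $X=\R^d$ with a norm $\|\cdot\|$. A \emph{deterministic mechanism} is a map $f:X^n\to X$. At the profile $x$, agent $i$ has cost $\|f(x)-x_i\|$. The mechanism is \emph{anonymous} if permuting the reports never changes its output. It is \emph{strategyproof} if no agent can lower its cost by misreporting. It is \emph{group strategyproof} if no coalition can misreport so that every member's cost strictly falls. It is \emph{efficient} if, at every profile, no other location is weakly better for all agents and strictly better for one.

A \emph{randomized mechanism} is a family of deterministic mechanisms indexed by a probability space, such that the output at each profile is measurable. It is \emph{universally anonymous}, \emph{universally truthful} or \emph{ex-post efficient} if almost every realization is, respectively, anonymous, strategyproof or efficient.

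\begin{definition}[Strong Proportionality in expectation]
A mechanism $f$ satisfies this axiom if, for all $a,b\in X$ and $0\le m\le n$, every profile $x$ with $m$ agents at $b$ and $n-m$ agents at $a$ satisfies
\[\E\|f(x)-a\|\le\frac mn\|a-b\|.\]
\end{definition}
Exchanging $a$ and $b$ gives the guarantee for the other group. For $d=1$ this is the axiom of \cite{ALSW}.

\begin{definition}[Admissible]
A mechanism is \emph{admissible} if it is universally anonymous, universally truthful and Strong Proportional in expectation.
\end{definition}
The result that we extend states that Random Rank is the only admissible mechanism on $X=\R$ \cite{ALSW}.

By an \emph{extreme point} we mean an extreme point of the unit ball. A norm is \emph{strictly convex} if its unit sphere contains no segment, and \emph{smooth} if its unit ball has a unique supporting hyperplane at each boundary point.

\subsection*{Option Sets}
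Under a deterministic strategyproof mechanism, agents who share a location cannot gain from any joint misreport \cite{LSWZ}. To see this, correct their reports one at a time. No correction moves the facility further from their common location.

Let $f$ be deterministic, anonymous and strategyproof, and let $1\le k\le n-1$. Write $f_k(a,b)$ for the output when $n-k$ agents report $a$ and $k$ agents report $b$. Following the option set method \cite{BP}, let $O_k(a)$ be the closure of the set of outputs at profiles where at least $n-k$ agents report $a$. By the previous paragraph, the cost of the group at $b$ is
\begin{equation}\label{eq:opt}
c_k(a,b):=\|f_k(a,b)-b\|=\dist(b,O_k(a)).
\end{equation}
So $c_k(a,b)$ is $1$-Lipschitz in $b$ and nonincreasing in $k$. The group at $a$ has cost $c_{n-k}(b,a)$.

The two costs sum to at least $\|a-b\|$. For an admissible mechanism, the bounds on their expectations sum to exactly $\|a-b\|$. Hence, for each fixed $a$ and $b$,
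\begin{equation}\label{eq:tight}
\E\,c_k(a,b)=\Big(1-\frac kn\Big)\|a-b\|,\qquad c_k(a,b)+c_{n-k}(b,a)=\|a-b\|\ \text{ almost surely.}
\end{equation}

\section{Coordinate-wise Ranks and Split Norms}
Fix a basis of $X$. Write $v=v^+-v^-$ for the decomposition of a vector into its coordinate-wise positive and negative parts.

\begin{definition}[Split norm]
A norm is \emph{split} if, in some basis,
\begin{enumerate}
\item[(a)] $\|v\|\le\|w\|$ whenever each coordinate $v_j$ lies between $0$ and $w_j$, and
\item[(b)] $\|v\|=\|v^+\|+\|v^-\|$ for every $v$.
\end{enumerate}
\end{definition}
Condition (a) is orthant-monotonicity. Examples of split norms are $\|v^+\|_p+\|v^-\|_p$ for $1\le p\le\infty$. The case $p=1$ is the $\ell_1$ norm. For $d=2$ and $p=\infty$ the unit ball is a hexagon, and for $d=2$ and $p=2$ it is bounded by two segments and two circular arcs.

\begin{definition}[Coordinate-wise Random Rank]
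Draw one $k$ uniformly from $\{1,\dots,n\}$. Output the point $\rank^k(x)$ whose $j$th coordinate, for every $j$, is the $k$th largest $j$th coordinate among the reports.
\end{definition}

\begin{proposition}\label{prop:split}
For a split norm, Coordinate-wise Random Rank in the corresponding basis is admissible.
\end{proposition}
\begin{proof}
Each $\rank^k$ is anonymous, and its strategyproofness follows as in \cite{GMS}. In each coordinate, it projects agent $i$'s report onto an interval determined by the other agents. So each coordinate of the truthful output lies between that of $x_i$ and that of the output after any misreport. Now apply (a).

Place $m$ agents at $b$ and the rest at $a$, and let $v=b-a$. Then
\[\rank^k(x)-a=\one[k\le m]\,v^+-\one[k>n-m]\,v^-.\]
Both indicators have mean $m/n$. By (b), the expected cost at $a$ is at most $\frac mn(\|v^+\|+\|v^-\|)=\frac mn\|v\|$.
\end{proof}

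In the standard basis this mechanism fails for $\ell_\infty$. With two agents at $(0,0)$ and $(1,-1)$, each pays $1$, whereas the axiom allows $1/2$. A rotation by $45^\circ$ repairs this in the plane, but no change of basis makes the norm split in higher dimensions.

\begin{proposition}\label{prop:notsplit}
The $\ell_\infty$ norm on $\R^d$ is not split when $d\ge3$.
\end{proposition}

\section{Achieving Strong Proportionality under $\ell_\infty$}
In this section $\|\cdot\|$ is the $\ell_\infty$ norm. We replace the order of the line by a description of ranks as solutions of an optimization problem. For $|\lambda|<n$, let
\[F_x^\lambda(z)=\sum_{i=1}^n\|z-x_i\|-\lambda z_1,\]
where $z_1$ is the first coordinate of $z$. This convex function tends to infinity with $\|z\|$, so its minimizers form a nonempty compact set. Let $Q^\lambda(x)$ be the lexicographically largest minimizer. It can be computed by linear programming.

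\begin{definition}[Random Quantile]
Draw $k$ uniformly from $\{1,\dots,n\}$ and output $Q^{\lambda}(x)$ with $\lambda=n+1-2k$.
\end{definition}

\begin{remark}
For $d=1$, the slope of $F_x^\lambda$ at an unreported point with $m$ agents to its right is $2(k-m)-1$. The minimizer is thus the $k$th largest report, and Random Quantile is Random Rank. In higher dimensions it may leave the convex hull of the reports. Two agents at $(0,0)$ and $(0,2)$ receive $(1,1)$ or $(-1,1)$.
\end{remark}

\begin{theorem}\label{thm:rq}
Consider $\R^d$ with the $\ell_\infty$ norm, for any $d\ge1$ and $n\ge2$. Every $Q^\lambda$ with $|\lambda|<n$ is anonymous and group strategyproof, and Random Quantile is admissible.
\end{theorem}
\begin{proof}
Anonymity is clear. We drop the superscript from $F$.

\medskip\noindent\textbf{Group strategyproofness.}
Suppose that $x'$ differs from $x$ only on a nonempty coalition $S$, and that every member of $S$ strictly prefers $z'=Q^\lambda(x')$ to $z=Q^\lambda(x)$. Let $u\in\{-1,0,1\}^d$ be the vector of signs of $z'-z$. For small $\eps>0$, put $y=z+\eps u$ and $y'=z'-\eps u$. We claim that every agent satisfies
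\[\|y-x_i\|+\|y'-x_i'\|\le\|z-x_i\|+\|z'-x_i'\|.\]
For $i\notin S$, this is part (ii) of Lemma~\ref{lem:ex}, which is proved below. For $i\in S$, part (i) of that lemma lowers the first term by $\eps$, while the second term rises by at most $\eps$.

Summing over the agents and using $y+y'=z+z'$ gives
\[F_x(y)+F_{x'}(y')\le F_x(z)+F_{x'}(z').\]
So $y$ minimizes $F_x$ and $y'$ minimizes $F_{x'}$. If the first nonzero entry of $u$ is positive, then $y$ is lexicographically larger than $z$. Otherwise $y'$ is lexicographically larger than $z'$. Both cases contradict the tie-breaking rule.

\medskip\noindent\textbf{Strong Proportionality.}
Place $m\le n/2$ agents at $b$ and the rest at $a$. Put $D=\|a-b\|$ and $\delta=b_1-a_1$. For a point $z$, write $r=\|z-a\|$ and $s=\|z-b\|$. By parity, $\lambda=n+1-2k$ never equals $\pm(n-2m)$, so there are three cases.

If $|\lambda|<n-2m$, then $F_x(z)-F_x(a)\ge(n-2m-|\lambda|)r$. The output is $a$.

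If $\lambda>n-2m$, then
\[F_x(z)=\frac{n-\lambda}{2}(r+s)+\frac{\lambda+n-2m}{2}(r-z_1)+\frac{\lambda-n+2m}{2}(s-z_1),\]
and all three coefficients are positive. We always have
\[r+s\ge D,\qquad r-z_1\ge-a_1,\qquad s-z_1\ge-b_1.\]
Equality in all three forces $r=(D+\delta)/2$ and $s=(D-\delta)/2$. It is attainable. With these values of $r$ and $s$, take $z_1=a_1+r=b_1+s$. For $j\ge2$, take $z_j$ in $[a_j-r,a_j+r]\cap[b_j-s,b_j+s]$, which is nonempty because $|a_j-b_j|\le r+s$. Hence every minimizer has these two costs.

If $\lambda<-(n-2m)$, reflecting the first coordinate gives $r=(D-\delta)/2$ and $s=(D+\delta)/2$.

The second and third cases each have probability $m/n$. So $\E r=\frac mnD$. Since $r+s=D$ in every case, $\E s=\frac{n-m}{n}D$.
\end{proof}

It remains to prove the exchange property of cubes used above.

\begin{lemma}\label{lem:ex}
Let $z,z',a\in\R^d$, and let $u$ be the vector of signs of $z'-z$. For all sufficiently small $\eps>0$:
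\begin{enumerate}
\item[(i)] if $\|z'-a\|<\|z-a\|$, then $\|z+\eps u-a\|=\|z-a\|-\eps$;
\item[(ii)] $\|z+\eps u-a\|+\|z'-\eps u-a\|\le\|z-a\|+\|z'-a\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $r=\|z-a\|$. If $|z_j-a_j|=r$, then $|z_j'-a_j|<r$, so $u_j$ points from $z_j$ towards $a_j$. The gap in each such coordinate falls to $r-\eps$. For small $\eps$, all other gaps stay below $r-\eps$.

For (ii), if the two distances differ, apply (i) to the further of $z,z'$ and the triangle inequality to the other. If both equal $r$, the cube of radius $r$ about $a$ contains the coordinate box spanned by $z$ and $z'$. For small $\eps$, this box contains both moved points.
\end{proof}

Taking $\lambda=0$ in Theorem~\ref{thm:rq} gives the following.

\begin{corollary}\label{cor:opt}
Under the $\ell_\infty$ norm, for every $d$ and $n$, the deterministic mechanism $Q^0$ is anonymous, group strategyproof and minimizes the total cost.
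\end{corollary}

\section{Characterization of Norms with Admissible Mechanisms}
We now show that, among $\ell_p$ norms and among planar norms, the two constructions cover every possible case.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $d\ge2$.
\begin{enumerate}
\item[(i)] For $1\le p\le\infty$, the $\ell_p$ norm on $\R^d$ has an admissible mechanism if and only if $p\in\{1,\infty\}$.
\item[(ii)] A norm on $\R^2$ has an admissible mechanism if and only if it is split.
\item[(iii)] No strictly convex norm and no smooth norm on $\R^d$ has an admissible mechanism.
\end{enumerate}
\end{theorem}
\begin{proof}
$(\impliedby)$ The existence statements follow from Proposition~\ref{prop:split} and Theorem~\ref{thm:rq}.

$(\implies)$ Suppose an admissible mechanism exists. Lemma~\ref{lem:pair} below provides unit vectors $u,w$ such that
\begin{equation}\label{eq:pair}
\|su+tw\|=s+t\quad(s,t\ge0),\qquad \|su+tw\|\ge\max\{|s|,|t|\}\quad(s,t\in\R).
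\end{equation}
These vectors are linearly independent, and the segment between them lies on the unit sphere. So the norm is not strictly convex, which excludes $1<p<\infty$.

On the span of $u$ and $w$, the functionals $su+tw\mapsto s$ and $su+tw\mapsto s+t$ both have norm one by \eqref{eq:pair}, and both equal $1$ at $u$. Their norm-preserving extensions give two supporting hyperplanes at $u$. So the norm is not smooth.

If $d=2$, take the basis $(u,-w)$. The first part of \eqref{eq:pair} gives condition (b). By the second part, $\|su+tw\|$ is, in each variable separately, a convex function minimized at $0$. This gives condition (a).
\end{proof}

In geometric terms, a planar norm works exactly when its unit disc lies in a parallelogram, contains the midpoints of the four sides, and has on its boundary the segment joining two adjacent midpoints.

The first step towards \eqref{eq:pair} is to show that, in each extreme direction, a realization behaves like a rank rule. A group below a certain size cannot move the facility at all, and a group of at least that size can move it arbitrarily far.

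\begin{lemma}\label{lem:quota}
Fix an admissible mechanism. Each extreme point $u$ has a random \emph{quota} $q(u)$, uniformly distributed on $\{1,\dots,n\}$, with these properties.
\begin{enumerate}
\item[(i)] For each $a\in X$, almost surely, $c_k(a,a+tu)=t\cdot\one[q(u)>k]$ for all $t\ge0$ and $1\le k\le n-1$.
\item[(ii)] Almost surely, $q(-u)=n+1-q(u)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:quota}. Since $u$ and $-u$ can have different quotas, the quota must change somewhere on the unit sphere. We show that such a change forces \eqref{eq:pair}.

\begin{lemma}\label{lem:pair}
If $d\ge2$ and an admissible mechanism exists for some $n\ge2$, then there are extreme points $u,w$ satisfying \eqref{eq:pair}.
\end{lemma}
\begin{proof}
Choose a countable dense set $\Gamma\subseteq X$ containing $0$. Choose a countable dense set $U=-U$ of extreme points, and some $u_0\in U$. Fix a realization for which $q(u_0)=1$, and for which the almost sure statements in \eqref{eq:tight} and Lemma~\ref{lem:quota} hold for all $a,b\in\Gamma$ and $u\in U$. Such realizations have probability $1/n$.

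For $a,b\in\Gamma$, consider the costs when one agent is at $b$ and the rest are at $a$:
\[\alpha(a,b)=c_{n-1}(b,a),\qquad\beta(a,b)=c_1(a,b).\]
Then $\alpha$ is $1$-Lipschitz in $a$, $\beta$ is $1$-Lipschitz in $b$, and $\alpha+\beta=\|a-b\|$. So both functions are Lipschitz in both variables, and they extend continuously to $X\times X$ with the same three properties. By continuity, $\beta(a,\cdot)=c_1(a,\cdot)$ on all of $X$ when $a\in\Gamma$, and $\alpha(\cdot,b)=c_{n-1}(b,\cdot)$ on all of $X$ when $b\in\Gamma$.

Lemma~\ref{lem:quota} gives $\beta(a,a+tu)=t\beta(0,u)$ and $\beta(0,u)\in\{0,1\}$ for $a\in\Gamma$, $u\in U$ and $t\ge0$. By continuity, this holds for all $a\in X$ and all extreme points $u$. So each extreme point is of one of two kinds:
\begin{itemize}
\item \emph{free}: $\beta(a,a+tu)=0$ for all $a$ and all $t\ge0$;
\item \emph{blocked}: $\alpha(a,a+tu)=0$ for all $a$ and all $t\ge0$.
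\end{itemize}
In particular, $u_0$ is free and $-u_0$ is blocked.

\medskip\noindent\textbf{Claim 1:} For all $a,b\in X$ there is a point $z$ with
\[\|z-a\|=\alpha(a,b),\qquad\|z-b\|=\beta(a,b),\qquad\beta(a,z)=\alpha(z,b)=0.\]
For $a,b\in\Gamma$, take $z=f_1(a,b)$, which lies in $O_1(a)\cap O_{n-1}(b)$. For general $a,b$, approximate them from $\Gamma$ and take a convergent subsequence of the resulting bounded sequence of points $z$.

\medskip
Call a representation $v=\sum_jt_ju_j$ \emph{tight} if the $u_j$ are extreme points, the $t_j$ are positive, and $\sum_jt_j=\|v\|$. Every vector has one, since the unit ball is the convex hull of its extreme points.

\medskip\noindent\textbf{Claim 2:} If $\beta(a,z)=0$, then every tight representation of $z-a$ uses only free points. If $\alpha(z,b)=0$, then every tight representation of $b-z$ uses only blocked points.

For the first statement, note that $\alpha(a,z)=\|z-a\|$. If some $u_j$ were blocked, then $\alpha(z-t_ju_j,z)=0$. The Lipschitz property would give
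\[\alpha(a,z)\le\|z-t_ju_j-a\|\le\|z-a\|-t_j,\]
a contradiction. For the second, $\beta(z,b)=\|b-z\|$, while a free $u_j$ would give $\beta(z,z+t_ju_j)=0$ and hence $\beta(z,b)\le\|b-z\|-t_j$.

\medskip
Since $d\ge2$, the unit sphere is connected. As $\beta(0,u_0)=0$ and $\beta(0,-u_0)=1$, some unit vector $v$ has $\beta(0,v)=1/2$. Apply Claim~1 to $(0,v)$, so that $\|z\|=\|v-z\|=1/2$. Tight representations of $z$ and $v-z$ together form a tight representation of $v$. By Claim~2 it contains a free point $u$ and a blocked point $w$. A norm-one functional that equals $1$ at $v$ must equal $1$ at both $u$ and $w$. Hence $\|su+tw\|=s+t$ for $s,t\ge0$.

Now let $b=a+su+tw$ with $s,t\ge0$. Since $\beta(a,a+su)=0$, we have $\beta(a,b)\le t$. Since $\alpha(a+su,b)=0$, we have $\alpha(a,b)\le s$. The two values sum to $s+t$, so both bounds are equalities. In particular,
\[\beta(0,su+tw)=t,\qquad\alpha(-su-tw,0)=s\qquad(s,t\ge0).\]
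Both $\beta(0,\cdot)$ and $\alpha(\cdot,0)$ are $1$-Lipschitz. For arbitrary real $s,t$ and large $M$, compare their values at the coefficient pairs $(M+s,M+t)$ and $(M,M)$. This gives $|t|\le\|su+tw\|$ and $|s|\le\|su+tw\|$.
\end{proof}

With two agents, every profile consists of two groups, and the same analysis gives an exact criterion in all dimensions. By a \emph{cone} we mean a set closed under multiplication by nonnegative scalars. It need not be convex.

\begin{theorem}\label{thm:two}
For $n=2$, a norm on $\R^d$ has an admissible mechanism if and only if there is a closed cone $K$ such that every vector can be written as $v=\pi-\nu$ with $\pi,\nu\in K$ and
\[\|\pi\|=\dist(-v,K),\qquad\|\nu\|=\dist(v,K),\qquad\|\pi\|+\|\nu\|=\|v\|.\]
In that case the mechanism can be chosen to be ex-post efficient.
\end{theorem}

This resembles Moreau's decomposition in Euclidean space, except that the norms add rather than their squares. One example is the trace norm on symmetric matrices, with $K$ the positive semidefinite cone.

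\section{Adding Ex-post Efficiency}
On the line, the three axioms imply ex-post efficiency \cite{ALSW}. With at least three agents, the opposite holds in every other dimension.

\begin{theorem}\label{thm:eff}
If $d\ge2$ and $n\ge3$, then under no norm on $\R^d$ is an admissible mechanism ex-post efficient.
\end{theorem}
\begin{proof}
Suppose that such a mechanism exists.

\medskip\noindent\textbf{Claim 3:} For any two distinct extreme points $u,w$, almost surely $q(u)+q(w)\ge n$.

\begin{proof}[Proof of Claim 3]
Suppose not. Then we can fix an efficient realization in which $k=q(u)$ and $l=q(w)$ satisfy $k+l\le n-1$. We may also require that Lemma~\ref{lem:quota} holds for $\pm u$ and $\pm w$, with all rational multiples of $u$ and $w$ as base points.

Take distinct positive rationals $s,t$. Place $k$ agents at $a=su$, place $l$ agents at $b=tw$, and place the remaining agents, of whom there is at least one, at $0$. Let $z$ be the output. Then $z\in O_{n-k}(a)$. Since $q(-u)=n+1-k$, Lemma~\ref{lem:quota} and \eqref{eq:opt} give
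\[\|z\|\ge c_{n-k}(su,0)=s.\]
In the same way, $\|z\|\ge t$.

If $z\notin\{a,b\}$, consider
\[z'=z+\eps\frac{a-z}{\|a-z\|}+\eps\frac{b-z}{\|b-z\|}\]
for small $\eps>0$. The step towards $a$ lowers the distance to $a$ by $\eps$, and the other step raises it by at most $\eps$. So the agents at $a$ are no worse off, and likewise the agents at $b$. Moreover, $z'$ is a convex combination of $z,a,b$ with positive weights. Since $\|z\|\ge\max\{s,t\}>\min\{s,t\}$, we get $\|z'\|<\|z\|$. The agents at $0$ strictly gain, which contradicts efficiency.

So $z\in\{a,b\}$, and $z$ must be whichever of the two has the larger norm. Now take $s=1$ and $t=1+\eta$ for a small rational $\eta>0$. The agents at $u$ pay $\|u-(1+\eta)w\|$. By all reporting $(1+2\eta)u$, they move the facility to that point and pay only $2\eta$. As $u\ne w$, this is a strict gain for small $\eta$. But agents who share a location cannot gain from a joint misreport.
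\end{proof}

Choose linearly independent extreme points $u,w$, and apply Claim~3 to the four pairs $(\pm u,\pm w)$. The event $q(u)\in\{1,n\}$ has probability $2/n$. On this event one of $\pm u$ has quota $1$, so almost surely $q(w)\ge n-1$ and $q(-w)\ge n-1$. That is,
\[n-1\le q(w)\le2.\]
For $n\ge3$ this has probability at most $1/n$, a contradiction.
\end{proof}

Together with the result of \cite{ALSW}, this characterizes the space as well as the mechanism.

\begin{corollary}
Let $n\ge3$. A mechanism on a normed space $\R^d$ is admissible and ex-post efficient if and only if $d=1$ and the mechanism is Random Rank.
\end{corollary}

Theorem~\ref{thm:eff} is tight in three respects. It fails for $n=2$, by Theorem~\ref{thm:two}. It fails without universal anonymity, since a random dictator has all the other properties. It also fails if efficiency only forbids locations that every agent strictly prefers. Under $\ell_\infty$, each realization of Random Quantile has this weaker property, because it is group strategyproof and follows unanimous reports.

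\section{Conclusion and Future Directions}
The three axioms that single out Random Rank on the line constrain the geometry of the domain in higher dimensions. We determined exactly when they can be met for $\ell_p$ norms, for planar norms and for two agents. We also showed that with three or more agents they are compatible with ex-post efficiency only on the line.

The main remaining problem is to classify all norms when $d\ge3$ and $n\ge3$. We do not know whether the criterion of Theorem~\ref{thm:two} is sufficient for larger populations. Our domain is all of $\R^d$, and Random Quantile uses this freedom, so bounded domains need separate treatment. One can also ask how closely universally anonymous and universally truthful mechanisms can approximate Strong Proportionality under the Euclidean norm.

\appendix
\section{Proof of Proposition~\ref{prop:notsplit}}
\begin{proof}
Suppose that $\ell_\infty$ is split in a basis $e_1,\dots,e_d$, with $d\ge3$. Let $P$ be the cone of nonnegative combinations of this basis. A nonzero boundary point $v$ of $P$ has some coordinate $j$ equal to zero. For $\eps>0$, the split conditions give
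\[\|v-\eps e_j\|=\|v\|+\eps\|e_j\|,\qquad\|v+\eps e_j\|\ge\|v\|.\]
So the norm is not differentiable at $v$.

The $\ell_\infty$ norm is linear on the open cone over each facet of the unit cube. Each of these connected cones therefore misses the boundary of $P$, and lies inside or outside $P$. Their union is dense, so $P$ is a union of closed cones over facets. Any two distinct facets contain a pair of opposite points, whereas $P\cap(-P)=\{0\}$. Hence $P$ is the cone over a single facet. Counting extreme rays gives $d=2^{d-1}$, which fails for $d\ge3$.
\end{proof}

\section{Proof of Lemma~\ref{lem:quota}}\label{app:quota}
\begin{proof}
Fix $a$, $k$ and an extreme point $u$, and put $g(t)=c_k(a,a+tu)$ for $t\ge0$.

\medskip\noindent\textbf{Behaviour along one ray.}
Since $u$ is extreme, a point whose distances to $a$ and $a+tu$ sum to $t$ lies on the segment between them. By \eqref{eq:tight}, almost surely we have, for all rational $t\ge0$,
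\[f_k(a,a+tu)=a+(t-g(t))u,\qquad 0\le g(t)\le t.\]
The zero set $T=\{t\ge0:a+tu\in O_k(a)\}$ of $g$ is closed and contains $0$. It also contains $t-g(t)$ for every rational $t\ge0$.

Suppose that $s<s'$ lie in $T$ and no point of $T$ lies between them. Take a rational $t$ with $(s+s')/2<t<s'$. Then $t-g(t)\le s$, so
\[g(t)\ge t-s>s'-t\ge g(t),\]
where the last step is the Lipschitz property. This is absurd, so $T$ is an interval. Let $\tau\in[0,\infty]$ be its right endpoint. For rational $t>\tau$, we have $g(t)\ge t-\tau$ because $t-g(t)\in T$, and $g(t)\le t-\tau$ by the Lipschitz property. By continuity, $g(t)=\max\{t-\tau,0\}$ for all $t\ge0$.

By \eqref{eq:tight}, $\E[g(t)/t]=1-k/n$ for every $t>0$. Letting $t\to0$ and $t\to\infty$, bounded convergence gives
\[\Pr[\tau=0]=1-\frac kn=\Pr[\tau<\infty].\]
So almost surely either $g(t)=0$ for all $t$ or $g(t)=t$ for all $t$. The first alternative has probability $k/n$.

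\medskip\noindent\textbf{Independence of the base point.}
Take another point $a'$, fix $t>3\|a-a'\|$, and let $b=a+tu$. By \eqref{eq:tight} and the Lipschitz property of $c_{n-k}(b,\cdot)$, almost surely
\[|c_k(a,b)-c_k(a',b)|\le2\|a-a'\|.\]
Also $|c_k(a',b)-c_k(a',a'+tu)|\le\|a-a'\|$. So $c_k(a,a+tu)$ and $c_k(a',a'+tu)$ differ by less than $t$. Almost surely, the same alternative holds at $a$ and $a'$.

\medskip\noindent\textbf{The quota.}
Let $q(u)$ be the least $k\le n-1$ with $c_k(0,u)=0$, or $n$ if there is none. As $c_k$ is nonincreasing in $k$, we obtain (i) and $\Pr[q(u)\le k]=k/n$.

Finally, $c_k(0,u)+c_{n-k}(u,0)=1$ almost surely. By (i), this says that $q(u)\le k$ exactly when $q(-u)>n-k$, for each $1\le k\le n-1$. This is (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}
\begin{proof}
$(\impliedby)$ Choose a decomposition $v=\pi(v)-\nu(v)$ for one vector in each pair $\{v,-v\}$, and use the swapped decomposition for the other. Then $\pi(-v)=\nu(v)$ and $\pi(0)=0$. Define
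\[g(a,b)=a+\pi(b-a)=b+\pi(a-b).\]
This rule is anonymous. If the other agent reports $a$, every report yields a point of $a+K$. An agent at $b$ who reports truthfully pays $\|\nu(b-a)\|=\dist(b,a+K)$. So $g$ is strategyproof.

The reflected rule $g'(a,b)=-g(-a,-b)=a-\nu(b-a)$ is also anonymous and strategyproof. Run $g$ or $g'$ with probability $1/2$ each. The agent at $a$ pays, in expectation,
\[\tfrac12\big(\|\pi(b-a)\|+\|\nu(b-a)\|\big)=\tfrac12\|a-b\|,\]
so the mechanism is admissible. Under either rule the two costs sum to $\|a-b\|$, so both rules are efficient.

$(\implies)$ Take $\alpha$ and $\beta$ from the proof of Lemma~\ref{lem:pair}. Their construction and Claims~1 and~2 do not use $d\ge2$. Since $n=2$, we have $\alpha(a,b)=\beta(b,a)$.

Let $K$ be the cone of vectors all of whose tight representations use only free points. We show that $\beta(a,b)=0$ if and only if $b-a\in K$. The forward implication is Claim~2. Conversely, let $b-a\in K$ and take $z$ from Claim~1. Tight representations of $z-a$ and $b-z$ combine into one of $b-a$. By Claim~2, the representation of $b-z$ uses only blocked points, so it is empty. Thus $z=b$ and $\beta(a,b)=0$.

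In particular, $K$ is closed. The Lipschitz property gives $\beta(a,b)\le\dist(b,a+K)$, and the point $z$ of Claim~1 gives the reverse inequality.

Now apply Claim~1 to $(0,v)$, and put $\pi=z$ and $\nu=z-v$. Since $\beta(0,z)=\beta(v,z)=0$, both vectors lie in $K$. Moreover,
\[\|\pi\|=\beta(v,0)=\dist(-v,K),\qquad\|\nu\|=\beta(0,v)=\dist(v,K),\]
and these two numbers sum to $\|v\|$.
\end{proof}
\end{document}
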